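\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Linear Convergence for Learned Sparse Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolded thresholding networks are usually analyzed by proving inductively that the iterates stay on the support of the signal, and then estimating the error on that support.
Song, Cao, Wu, Yan and Zhang used this scheme to show that their network for sparse nonlinear regression, NLISTA, converges linearly.
We prove their theorem, with the same constants, without the induction on the support and without separate estimates on and off it.
The error after each layer is the signal itself, clipped to short intervals containing zero.
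This gives one inequality valid in every coordinate, and summing it gives the convergence rate.
Examples show that the rate is attained and that the printed hypothesis on the nonlinearity needs a correction.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a sparse signal $x^*\in\mathbb{R}^n$ from $m<n$ observations
\begin{equation}\label{eq:model}
 y=f(Ax^*)+\varepsilon .
\end{equation}
Here $A\in\mathbb{R}^{m\times n}$ is a known dictionary, the scalar function $f$ acts on each entry, and $\varepsilon$ is noise.

Classical solvers such as SpaRSA~\cite{wright,yang} alternate a gradient step with soft thresholding.
For linear observations, Gregor and LeCun~\cite{gregor} turned such an iteration into a trainable network, LISTA.
Chen, Liu, Wang and Yin~\cite{chen} proved that suitable parameters make LISTA converge with ratio $(2s-1)\mu$, where $s$ is the sparsity and $\mu$ is a coherence.
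Song, Cao, Wu, Yan and Zhang~\cite{song} introduced the nonlinear network NLISTA, and their main theorem gives the same ratio for~\eqref{eq:model}.

The proof in~\cite{song} follows that in~\cite{chen}.
An induction first shows that no iterate has a nonzero entry outside the support of $x^*$.
A second calculation, with the subdifferential of the $\ell_1$-norm, then bounds the error on the support.
Later work keeps this ``no false positive'' step; see, for example,~\cite{massoli}.
The shortest related proof that we know is that of Jiao, Jin and Lu~\cite{jiao}, for linear observations with $2s\mu<1$, which was adapted to learned weights in~\cite{zarka,aberdam}.
It avoids subgradients, but it still propagates the support inclusion by induction and treats the two kinds of coordinates separately.

In this paper, we replace that scheme by a single inequality.
If $e^{(t)}=x^*-x^{(t)}$ is the error entering a layer with threshold $\theta$ and coherence $\mu_1$, then
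\begin{equation}\label{eq:key}
 |e_i^{(t+1)}|+\mu_1|e_i^{(t)}|\le 2\min\{\theta,|x_i^*|\},\qquad i=1,\dots,n.
\end{equation}
Its derivation involves neither the support nor the sparsity of $x^*$, and its sum over $i$ is exactly the error recursion of~\cite{song}.

The ingredients have precedents.
The linearization of $f$, the weights and the thresholds are those of~\cite{song}, which builds on~\cite{chen}.
That soft thresholding above the noise level never overshoots the signal is Donoho's uniform shrinkage property~\cite{donoho}.
Wu, Guo, Li and Zhang~\cite{wu} observed this shrinkage for LISTA, in the setting without false positives, and used it to motivate their gain gates.
Our contribution is to make it the starting point of the convergence proof, so that the support analysis is no longer needed.

\section{Algorithm Description}

Let $\eta(u,\theta)=\operatorname{sign}(u)\max\{|u|-\theta,0\}$, applied entrywise, and let $\nabla f(v)$ be the diagonal matrix with entries $f'(v_k)$.
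Layer $t$ of NLISTA~\cite{song} computes
\begin{equation}\label{eq:nlista}
 x^{(t+1)}=\eta\Big(x^{(t)}+B^{(t)}\big(y-f(Ax^{(t)})\big),\ \theta^{(t)}\Big),
 \qquad
 B^{(t)}=\beta^{(t)}\gamma^{(t)}{W^{(t)}}^{\mathrm T}\nabla f(Ax^{(t)}).
\end{equation}
Its parameters are the weights $W^{(t)}\in\mathbb{R}^{m\times n}$, the threshold $\theta^{(t)}$ and the step size $\beta^{(t)}$, which below may be any nonzero number.
The positive normalizing factor
\[
 \gamma^{(t)}=1/\max\big\{1,\ \|\nabla f(Ax^{(t)})(y-f(Ax^{(t)}))\|_2\big\}
\]
is determined by the input of the layer.

\section{Convergence Analysis}

We begin with the hypotheses on the signal, the dictionary and the nonlinearity.

\begin{assume}\label{as:x}
For constants $c_x>0$, $s\ge1$ and $\sigma\ge0$, we have $\|x^*\|_\infty\le c_x$, $\|x^*\|_0\le s$ and $\|\varepsilon\|_1\le\sigma$.
\end{assume}

\begin{assume}\label{as:A}
The columns $A_i$ of $A$ have unit Euclidean norm, and $\mu(A):=\max_{i\ne j}|A_i^{\mathrm T}A_j|<1$.
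\end{assume}

These are the two assumptions of~\cite{song}, apart from the trivial case $s<1$, in which $x^*=0$.
Let $Q$ be the box of vectors $z$ such that each $z_i$ lies between $0$ and $x_i^*$, endpoints included.

\begin{assume}\label{as:f}
The function $f$ is continuously differentiable on a compact interval $K$ containing the entries of $Az$ for all $z\in Q$, and $\kappa:=\min_K|f'|>0$.
\end{assume}

Under the first two assumptions, $K=[-sc_x,sc_x]$ is always large enough.
Theorem~1 of~\cite{song} lists only continuous differentiability on $[-c_x,c_x]$.
Its proof also uses $f'\ne0$ there, through Lemma~2 of that paper, and takes for granted that the entries of $Ax^*$ and $Ax^{(t)}$ lie in this interval.
Section~\ref{sec:examples} shows that the statement fails if either condition is dropped.
We use Assumption~\ref{as:f} only at $z=x^*$ and $z=x^{(t)}$, so our proof also applies verbatim with $K=[-c_x,c_x]$ under those two conditions.

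Next we recall the admissible weights of~\cite{song}.
They are defined in terms of a mean value point, that is, a vector $\xi^{(t)}\in\mathbb{R}^m$ with
\begin{equation}\label{eq:mvt}
 f(Ax^*)-f(Ax^{(t)})=\nabla f(\xi^{(t)})A(x^*-x^{(t)}).
\end{equation}
Put
\[
 G^{(t)}=B^{(t)}\nabla f(\xi^{(t)})A,\qquad
 \mu_1^{(t)}=\max_{i\ne j}|G^{(t)}_{ij}|,\qquad
 \mu_2^{(t)}=\max_i\sum_k|B^{(t)}_{ik}|.
\]
Then $W^{(t)}\in\Omega_W^{(t)}$ means that $G^{(t)}$ is defined, has unit diagonal, and satisfies $\mu_1^{(t)}<1$.

Only one lemma is needed, and it concerns real numbers.

\begin{lemma}\label{lem:clip}
If $a,h\in\mathbb{R}$ and $|h|\le\theta$, then $a-\eta(a+h,\theta)$ lies between $0$ and $a$, and its absolute value is at most $\theta+|h|$.
\end{lemma}

The first conclusion is the shrinkage property of~\cite{donoho}, and the second appears in~\cite[Lemma~1]{jiao}.
Appendix~\ref{app:lemma} obtains both at once, by identifying $a-\eta(a+h,\theta)$ as $a$ clipped to an interval.
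We can now state the main theorem of~\cite{song}, with its constants written out.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:x} hold, and run~\eqref{eq:nlista} from $x^{(0)}=0$ with the thresholds
\begin{equation}\label{eq:theta}
 \theta^{(t)}=\mu_1^{(t)}\|x^*-x^{(t)}\|_1+\mu_2^{(t)}\sigma .
\end{equation}
\begin{enumerate}
\item[(a)] Suppose that $W^{(t)}\in\Omega_W^{(t)}$ for $0\le t\le T$.
Let $\bar\mu_1$ and $\bar\mu_2$ be the maxima of $\mu_1^{(t)}$ and $\mu_2^{(t)}$ over these layers, and set
\[
 q=(2s-1)\bar\mu_1,\qquad c_\varepsilon=\bar\mu_2\sum_{k=0}^{T}q^k .
\]
Then, for $0\le t\le T+1$,
\begin{equation}\label{eq:bound}
 \|x^{(t)}-x^*\|_2\le\|x^{(t)}-x^*\|_1\le sc_xq^t+2sc_\varepsilon\sigma .
\end{equation}
Moreover $c_\varepsilon>0$, and $q\in(0,1)$ whenever $s<\frac12(1+1/\bar\mu_1)$.

\item[(b)] Under Assumptions~\ref{as:A} and~\ref{as:f}, there are weights $W^{(t)}\in\Omega_W^{(t)}$ for all $t\ge0$, with $\mu_1^{(t)}=\mu(A)$ and $\mu_2^{(t)}\le\sqrt m/\kappa$.
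If $s<\frac12(1+1/\mu(A))$, they give~\eqref{eq:bound} for all $t\ge0$ with
\[
 q=(2s-1)\mu(A)\in(0,1),\qquad c_\varepsilon=\frac{\sqrt m}{\kappa(1-q)} .
\]
\end{enumerate}
\end{theorem}

Without noise, the estimate becomes $\|x^{(t)}-x^*\|_2\le sc_xq^t$.

Appendix~\ref{app:theorem} contains the proof.
The thresholds, the constants and the sparsity range in (a) are exactly those of the proof in~\cite{song}.
As in that paper, the parameters may depend on $x^*$, which enters both $\Omega_W^{(t)}$ and~\eqref{eq:theta}.

In the error recursion, sparsity is used only through the count $\sum_i\min\{\theta,|x_i^*|\}\le s\theta$.
The argument therefore remains informative for a signal with no zero entries, for which a support inclusion says nothing.
Indeed, let $x^*$ be arbitrary, let $s\le n$ be a positive integer, and let $\tau$ be the sum of the $n-s$ smallest values $|x_i^*|$.
The same sum is now at most $s\theta+\tau$, and the proof of (a), otherwise unchanged, gives
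\[
 \|x^{(t)}-x^*\|_1\le q^t\|x^*\|_1+2(s\bar\mu_2\sigma+\tau)\sum_{k=0}^{t-1}q^k .
\]

\section{Examples}\label{sec:examples}

We test the statement on instances that can be computed by hand.
None of them is used in the proof.

First, the rate is attained.
Let $s$ be a positive integer with $2s-1<m$, and let the $n=m+1$ columns of $A$ be the unit vertices of a regular simplex, so that $A_i^{\mathrm T}A_j=-1/m$ for $i\ne j$.
Take $f(u)=u$, $\sigma=0$ and $B^{(t)}=A^{\mathrm T}$, so that $q=(2s-1)/m$.
Let $x^*$ have $s$ entries equal to $c_x$ and the others zero.
If $x^*-x^{(t)}=q^tx^*$, then $\theta^{(t)}=sq^tc_x/m$.
The argument of $\eta$ equals $c_x-(s-1)q^tc_x/m$ where $x_i^*\ne0$, and $-\theta^{(t)}$ elsewhere.
Hence $x^*-x^{(t+1)}=q^{t+1}x^*$, and the $\ell_1$ bound in~\eqref{eq:bound} is an equality at every layer.

Second, differentiability alone is not enough.
For $f(u)=u^3$ we have $B^{(0)}=0$ whatever the weights, so $\Omega_W^{(0)}$ is empty.

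Third, it is not enough to add $f'\ne0$ on $[-c_x,c_x]$.
Take $c_x=1$, $x^*=(1,1,0,\dots,0)^{\mathrm T}$, and any dictionary satisfying Assumption~\ref{as:A} whose first two columns are $(1,\pm1,0,\dots,0)^{\mathrm T}/\sqrt2$.
Let $f$ be smooth, with $f(u)=u$ on $[-1,1]$ and $f(\sqrt2)=0$.
Then $f(Ax^*)=f(Ax^{(0)})=0$, so~\eqref{eq:mvt} gives $G^{(0)}x^*=0$.
Thus $G^{(0)}_{12}=-G^{(0)}_{11}$, and $\Omega_W^{(0)}$ is again empty.

\section{Conclusion}

We have derived the linear convergence of NLISTA by summing the coordinatewise inequality~\eqref{eq:key}.
The proof needs no lemma on false positives, no division of the coordinates into two cases and no subgradients.
It keeps the constants of~\cite{song} and also covers approximately sparse signals.
Like the original theorem, it does not address whether training finds such parameters, or whether one choice of parameters serves all signals.

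\newpage
\appendix
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Proof of Lemma \ref{lem:clip}}\label{app:lemma}

\begin{proof}
The number $\eta(u,\theta)$ is the point of $[u-\theta,u+\theta]$ nearest to $0$.
Reflecting by $z\mapsto a-z$, we see that $a-\eta(a+h,\theta)$ is the point of $[-h-\theta,-h+\theta]$ nearest to $a$.
This interval contains $0$, which gives the first claim.
Its points have absolute value at most $\theta+|h|$, which gives the second.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}

\begin{proof}
(a) Fix a layer $t\le T$, omit its superscript, and write $e=x^*-x^{(t)}$ and $e^+=x^*-x^{(t+1)}$.
By~\eqref{eq:model} and~\eqref{eq:mvt}, the layer computes
\[
 x^{(t+1)}=\eta(x^*+h,\theta),\qquad h=(G-I)e+B\varepsilon .
\]
Since $G-I$ has zero diagonal, every $i$ satisfies
\[
 |h_i|\le\mu_1\big(\|e\|_1-|e_i|\big)+\mu_2\sigma=\theta-\mu_1|e_i| .
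\]
So, whatever the input $x^{(t)}$ may be, Lemma~\ref{lem:clip} shows that
\begin{equation}\label{eq:layer}
 e_i^+\text{ lies between $0$ and $x_i^*$},\qquad |e_i^+|+\mu_1|e_i|\le2\theta .
\end{equation}
We also have $|e_i|\le|x_i^*|$, by~\eqref{eq:layer} for the preceding layer or because $x^{(0)}=0$.
As $\mu_1<1$, this proves~\eqref{eq:key}.
Summing over $i$ gives
\[
 \|e^+\|_1+\mu_1\|e\|_1\le2\sum_i\min\{\theta,|x_i^*|\}\le2s\theta=2s\mu_1\|e\|_1+2s\mu_2\sigma .
\]
Thus $\|e^+\|_1\le q\|e\|_1+2s\bar\mu_2\sigma$, and iterating from $\|x^*\|_1\le sc_x$ yields~\eqref{eq:bound}.

Finally, $G$ has unit diagonal and rank at most $m<n$, so $B\ne0$ and $G\ne I$.
Hence $c_\varepsilon>0$ and $q>0$, while $q<1$ is the stated condition on $s$.

\medskip
(b) We choose the weights of~\cite{song}, layer by layer, starting from $x^{(0)}=0\in Q$.
For $x^{(t)}\in Q$, the mean value theorem in each coordinate gives $\xi\in K^m$ satisfying~\eqref{eq:mvt}.
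Set
\[
 W=(\beta\gamma)^{-1}\nabla f(Ax^{(t)})^{-1}\nabla f(\xi)^{-1}A,
 \qquad\text{so that}\qquad
 B=A^{\mathrm T}\nabla f(\xi)^{-1},\quad G=A^{\mathrm T}A .
\]
By Assumption~\ref{as:A}, $W\in\Omega_W^{(t)}$, with $\mu_1=\mu(A)$ and $\mu_2\le\max_i\|A_i\|_1/\kappa\le\sqrt m/\kappa$.
By~\eqref{eq:layer}, $x^{(t+1)}\in Q$, so the construction continues.
The last assertion follows from (a), applied for every $T$, since $\sum_{k=0}^Tq^k\le1/(1-q)$.
\end{proof}

\end{document}
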